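\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Zf}{Z_{\sf fb}}
\newcommand{\Cfb}{\mathcal C^{\sf fb}}
\newcommand{\Cwo}{\mathcal C^{\sf wo\text{-}fb}}
\newcommand{\gc}{\mathsf C}
\newcommand{\Hel}{\mathcal H}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{On the Feedback Noise Threshold of Gaussian Broadcast Channels when the Feedback Noise Is Not Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passive feedback from the stronger receiver of a two-user Gaussian broadcast channel is known to be useless once the feedback noise, assumed Gaussian, exceeds a threshold. We ask how far this extends to other noise laws. Let the forward noises be independent, with variances $\sigma_1^2<\sigma_2^2$. We show that bounded feedback noise has no threshold at transmit powers above $\sigma_2^2(\sigma_2^2-\sigma_1^2)/\sigma_1^2$. Feedback then enlarges the capacity region however large the noise is, and even if almost all feedback symbols are erased. If $\sigma_2^2\le1.3\,\sigma_1^2$, this holds at every power. In the other direction, every feedback noise with a density has a threshold at powers below an explicit level. This level is positive for $\sigma_2\ge3\sigma_1$, and is asymptotically a quarter of the first one as $\sigma_2/\sigma_1\to\infty$.
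\end{abstract}

\section{Introduction}

Whether feedback enlarges the capacity region of a Gaussian broadcast channel (GBC) depends on more than the two marginal channels. El~Gamal~\cite{Gamal81} proved that it does not when the channel is physically degraded. Ozarow and Leung~\cite{OL84} proved that perfect feedback does help when, for instance, the noises are independent, and Bhaskaran~\cite{Sibi08} showed that one receiver's feedback suffices. Coding schemes for noisy feedback were given in~\cite{SW13,VP13}. If the receivers may code over the feedback links, then for independent noises of unequal variances any positive feedback rate is enough~\cite{WW14}.

Passive feedback behaves differently. Pillai and Prabhakaran~\cite{PP15} considered the stronger user's signal returned over a link with additive Gaussian noise. For a range of forward noise correlations, they found a threshold on the feedback noise variance above which the capacity region is unchanged, at every transmit power. For independent forward noises, Ravi, Pillai, Prabhakaran and Wigger~\cite{RPPW20,RPPW21} showed that this threshold is tight, and found the exact condition for feedback from both receivers. All these threshold results assume Gaussian feedback noise. It is natural to expect that the assumption is only a convenience, and that any sufficiently strong noise makes the feedback useless.

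In this paper we show that this expectation is false. At high power, feedback helps whenever the \emph{tail} of the feedback noise is lighter than that of the Gaussian at the threshold of~\cite{PP15}, whatever the variance may be. For example, the threshold disappears if the Gaussian feedback noise is truncated, at any number of standard deviations. Our scheme waits for forward noise samples so large that they stand out from the feedback noise, and announces some of their positions.

We also prove a converse, which shows that the power condition cannot be dropped. For independent forward noises and powers below an explicit level, every feedback noise with a density does have a threshold. For uniform noise, the two results locate the change of behaviour at a power of order $\sigma_2^4/\sigma_1^2$, within a factor that tends to $4$ as $\sigma_2/\sigma_1\to\infty$. The earlier converses hold at all powers simultaneously, so their method cannot give such a statement. We use the deficit in the logarithmic Sobolev inequality instead.

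Section~\ref{sec:model} sets up the model. Section~\ref{sec:tail} contains the coding theorems and Section~\ref{sec:conv} the converse. Section~\ref{sec:conc} lists what remains open, and three lemmas are proved in the appendix.

\section{System Model}\label{sec:model}

Receiver $k\in\{1,2\}$ observes $Y_k=X+Z_k$. The noises are zero-mean and jointly Gaussian, with variances $0<\sigma_1^2<\sigma_2^2$ and correlation coefficient $\rho$. We write $\Delta=\sigma_2^2-\sigma_1^2$. The feedback link delivers $Y_1+\Zf$ to the sender with probability $\alpha\in(0,1]$, and an erasure symbol otherwise. The noise $\Zf$ has an arbitrary law. The pair $(Z_1,Z_2)$, the noise $\Zf$ and the erasure are independent, and are drawn afresh at each instant. The receivers do not see the feedback link. The model of~\cite{PP15} has $\alpha=1$ and Gaussian $\Zf$.

The sender knows its own inputs, so its observation is equivalent to $S$, which is $Z_1+\Zf$ or an erasure. The event $\{S>\lambda\}$ is understood to exclude erasure. The messages $W=(W_1,W_2)$ are independent and uniform, with rates $R_1,R_2$ in nats. The input $X_i$ is a function of $(W,S^{i-1})$, subject to $\sum_{i=1}^n\E X_i^2\le nP$.

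\begin{defn}
$\Cfb$ is the closure of the set of pairs $(R_1,R_2)$ at which each receiver can decode its own message with vanishing average error probability. $\Cwo$ is the corresponding region without feedback. A random variable $\Xi$ \emph{has a threshold} at power $P$ if, with $\Zf=L\Xi$, we have $\Cfb=\Cwo$ for all sufficiently large $L$.
\end{defn}

Let $\gc(x)=\frac12\log(1+x)$, and for $p\in[0,P]$ let $\mu_k=p+\sigma_k^2$. The boundary of $\Cwo$ consists of the points $\big(\gc(p/\sigma_1^2),\gc((P-p)/\mu_2)\big)$~\cite{GK11}. Taking tangents, a nonnegative pair lies in $\Cwo$ if and only if, for every $p\in[0,P]$,
\begin{equation}\label{eq:tangent}
\mu_1R_1+\mu_2R_2\le\mu_1\gc\Big(\frac p{\sigma_1^2}\Big)+\mu_2\gc\Big(\frac{P-p}{\mu_2}\Big).
\end{equation}
Finally, let
\[
\tau^2=(\sigma_1^2-\rho\sigma_1\sigma_2)^2/\Delta .
\]
Theorem~1 of~\cite{PP15} states that $\Cfb=\Cwo$ for every $P$ if $0\le\rho\le\sigma_1/\sigma_2$, $\alpha=1$, and $\Zf$ is Gaussian with variance at least $\tau^2$.

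\section{Feedback Noise with a Light Tail}\label{sec:tail}

We measure the upper tail of the feedback noise by
\[
s^2=\limsup_{\lambda\to\infty}\frac{\lambda^2}{-2\log\Prob(\Zf>\lambda)} .
\]
For Gaussian noise this is the variance. It is zero for noise that is bounded above, and for densities proportional to $e^{-|z/L|^\beta}$ with $\beta>2$.

\begin{theorem}\label{thm:tail}
Let $\rho\in[-1,1]$ and $\alpha\in(0,1]$. If $s^2<\tau^2$ and
\begin{equation}\label{eq:P0}
P>P_0:=\frac{\sigma_2^2\big((1-\rho^2)\sigma_1^2+s^2\big)}{\tau^2-s^2},
\end{equation}
then $\Cfb$ is strictly larger than $\Cwo$.
\end{theorem}

Neither $\alpha$ nor the variance of $\Zf$ appears in the hypotheses. So, unless the channel is physically degraded ($\tau=0$), bounded noise has no threshold above $P_0$. For $\rho=s=0$ we have $P_0=\sigma_2^2\Delta/\sigma_1^2$. The constant $\tau^2$ cannot be improved, and the theorem gives an exact criterion for the following links.

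\begin{corollary}
Let $0\le\rho\le\sigma_1/\sigma_2$ and $\alpha\in(0,1]$. Let $\Zf$ be the sum of an $\mathcal N(0,s^2)$ variable and an independent bounded variable. Then $\Cfb=\Cwo$ for every $P$ if and only if $s^2\ge\tau^2$.
\end{corollary}

Here necessity is Theorem~\ref{thm:tail}. Sufficiency follows from~\cite{PP15}, because a sender with the Gaussian link can add the bounded noise and the erasures itself.

Our scheme superposes an inner codeword $V$ for user~1 on an outer codeword $U$ for user~2. It marks the instants at which
\[
T=\mathbf 1\{V\in\mathcal A,\ S>\lambda\}
\]
equals one, and sends the marks in the next outer codeword. Sending a description of the previous block in this way is the common idea of~\cite{SW13,VP13,WW14}, and receiver~2 decodes it as in~\cite{Tuncel06}. The new element is the choice of $T$.

\begin{lemma}\label{lem:rates}
Let $V$ and $U\sim\mathcal N(0,P-\E V^2)$ be independent of each other and of the noises. Let $X=U+V$ and $\tilde Y_k=V+Z_k$. If $H(T)$ is smaller than both $I(U;Y_2)$ and $I(U;Y_1)-I(U;Y_2)$, then $\Cfb$ contains the pair
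\[
R_1=I(V;\tilde Y_1,T),\qquad R_2=I(U;Y_2)-H(T|\tilde Y_2).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tail}]
We first choose $\lambda$. Put
\[
\psi=-\log\Prob(S>\lambda),\qquad m=\E[Z_1\mid S>\lambda].
\]
Given $\Zf$, the expectation of $Z_1\mathbf 1\{Z_1>\lambda-\Zf\}$ is $\sigma_1^2$ times the density of $Z_1$ at $\lambda-\Zf$. Hence $m=\sigma_1^2\psi'(\lambda)$.

For any $s'>s$, there is a constant $C$ with $\Prob(\Zf>z)\le Ce^{-z^2/2s'^2}$ for $z\ge0$. Averaging over $Z_1$ gives, for $\lambda\ge0$,
\[
\Prob(S>\lambda)\le(1+C)e^{-\lambda^2/2(\sigma_1^2+s'^2)} .
\]
Thus $\liminf\sqrt{2\psi}/\lambda\ge(\sigma_1^2+s^2)^{-1/2}$. The upper limit of the derivative of $\sqrt{2\psi}$ must be at least as large. So there is a sequence $\lambda\to\infty$ along which $m\to\infty$ and
\begin{equation}\label{eq:psi}
\psi\le\big(\sigma_1^2+s^2+o(1)\big)\frac{m^2}{2\sigma_1^4}.
\end{equation}
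All limits below are along this sequence.

Let $\eta=\Prob(T=1)$. For a random variable $Y$, let $D_Y$ be the divergence of its law given $T=1$ from its unconditional law. Since $0\le-(1-x)\log(1-x)\le x$,
\[
0\le H(T|Y)-\eta\big(\log\tfrac1\eta-D_Y\big)\le\eta .
\]
Therefore $\Gamma:=\mu_1I(V;T|\tilde Y_1)-\mu_2H(T|\tilde Y_2)$ satisfies
\begin{multline}\label{eq:gamma}
\Gamma/\eta\ge\mu_1\big(D_{V,Z_1}-D_{\tilde Y_1}-1\big)\\
-\mu_2\big(\log\tfrac1\eta-D_{\tilde Y_2}+1\big).
\end{multline}

Fix $p\in(P_0,P)$ and take $V\sim\mathcal N(0,p)$. As $\eta\to0$, Lemma~\ref{lem:rates} eventually applies, and its rates exceed the bound \eqref{eq:tangent} by exactly $\Gamma$. Let $\beta=\rho\sigma_2/\sigma_1$, and choose
\[
\mathcal A=[v,v+1],\qquad v=-p(1-\beta)m/\Delta .
\]
Then $\log\frac1\eta=\psi+v^2/2p+O(m)$. Given $T=1$, the means of $V$, $Z_1$ and $Z_2$ are $v+O(1)$, $m$ and $\beta m$.

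The variable $\sigma_1^2V-pZ_1$ has variance $p\sigma_1^2\mu_1$ and is independent of $\tilde Y_1$. So its divergence is at most $D_{V,Z_1}-D_{\tilde Y_1}$. Also, a law with mean $x$ has divergence at least $x^2/2\sigma^2$ from $\mathcal N(0,\sigma^2)$. Using these two facts in \eqref{eq:gamma},
\begin{align*}
\frac\Gamma\eta&\ge\frac{(\sigma_1^2v-pm)^2}{2p\sigma_1^2}+\frac{(v+\beta m)^2}2
-\mu_2\Big(\frac{v^2}{2p}+\psi\Big)-O(m)\\
&=\frac{m^2}2\Big(\frac{p(1-\beta)^2}\Delta+\frac p{\sigma_1^2}+\beta^2\Big)-\mu_2\psi-O(m)\\
&\stackrel{\text{(a)}}\ge\frac{m^2}{2\sigma_1^4}\Big((\tau^2-s^2)(p-P_0)-o(1)\Big),
\end{align*}
where (a) uses \eqref{eq:psi} and $\tau^2=\sigma_1^4(1-\beta)^2/\Delta$. Hence $\Gamma>0$ eventually, and \eqref{eq:tangent} is violated.
\end{IEEEproof}

When the two receivers are of similar strength, a sparse inner codeword removes the power condition.

\begin{theorem}\label{thm:all}
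Let $\rho=0$, $s=0$, $\alpha\in(0,1]$ and $\sigma_2^2/\sigma_1^2<(3+\sqrt5)/4$. Then $\Cfb$ is strictly larger than $\Cwo$ for every $P>0$.
\end{theorem}

\begin{IEEEproof}
We use \eqref{eq:tangent} with $p=0$, so that $\mu_k=\sigma_k^2$, and the same sequence of $\lambda$. Let
\[
v=\sigma_1^2m/2\Delta,\qquad \nu=e^{-v^2/\sigma_1^2-\psi}.
\]
Let $V=-v$ with probability $\nu$ and $V=0$ otherwise, and take $\mathcal A=\{-v\}$. Then $\eta=\nu e^{-\psi}$ and $\E V^2\to0$, so Lemma~\ref{lem:rates} eventually applies.

Bounding divergence by the $\chi^2$ distance, and using that Gaussian noise is the worst for a Gaussian input,
\begin{align*}
I(V;\tilde Y_1)&\ge\frac{\E V^2}{2\sigma_1^2}-\nu^2e^{v^2/\sigma_1^2}=\frac{\E V^2}{2\sigma_1^2}-\eta,\\
I(U;Y_2)&\ge\gc\Big(\frac P{\sigma_2^2}\Big)-\frac{\E V^2}{2\sigma_2^2}.
\end{align*}
So the rates exceed the bound \eqref{eq:tangent} by at least $\Gamma-\sigma_1^2\eta$.

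The density of $\tilde Y_1$ is at least $1-\nu$ times that of $Z_1$. This gives the first line below, and Jensen's inequality gives the second:
\begin{align*}
D_{V,Z_1}-D_{\tilde Y_1}&\ge\log\frac{1-\nu}\nu-\frac{v^2-2vm}{2\sigma_1^2},\\
D_{\tilde Y_2}&\ge\frac{v^2}{2\sigma_2^2}-\log\big(1+\nu e^{v^2/\sigma_2^2}\big).
\end{align*}
The last logarithm is at most $\log2$. By \eqref{eq:gamma} and \eqref{eq:psi},
\begin{align*}
\Gamma/\eta&\ge vm-\Delta\log\tfrac1\nu-\sigma_2^2\psi-O(1)\\
&\ge m^2\Big(\frac{\sigma_1^2}{4\Delta}-\frac{\sigma_1^2+2\Delta}{2\sigma_1^2}-o(1)\Big).
\end{align*}
This tends to infinity when $\Delta/\sigma_1^2<(\sqrt5-1)/4$.
\end{IEEEproof}

\section{Thresholds at Moderate Power}\label{sec:conv}

One might now suspect that a better scheme would dispose of the power condition altogether. We show that no scheme can. Throughout this section $\rho=0$. Define
\[
\kappa=\alpha\sup_{|x|\le4\sigma_1}\TV(\Zf,\Zf+x),
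\]
where $\TV$ is the total variation distance between the laws, and
\begin{equation}\label{eq:P1}
P_1=\sup_{\sigma_1<\sigma_0<\sigma_2}\Big(\frac{\sigma_2^2-\sigma_0^2}{2\sigma_0\arcsin(\sigma_1/\sigma_0)}\Big)^2-\sigma_2^2 .
\end{equation}

\begin{theorem}\label{thm:conv}
Let $\rho=0$ and $P<P_1$. There is a $\kappa_0>0$, depending only on $\sigma_1,\sigma_2,P$, such that $\Cfb=\Cwo$ whenever $\kappa\le\kappa_0$.
\end{theorem}

If $\Zf=L\Xi$ and $\Xi$ has a density, then $\kappa\to0$ as $L\to\infty$, since translation is continuous in $L^1$. Also $\kappa\le\alpha$. Together with Theorem~\ref{thm:tail}, this gives the following.

\begin{corollary}\label{cor:both}
Let $\rho=0$. Every $\Xi$ with a density has a threshold when $P<P_1$. No bounded $\Xi$ has one when $P>\sigma_2^2\Delta/\sigma_1^2$. Likewise, a noiseless link with erasures is useless for all small $\alpha$ in the first range, and useful for all $\alpha>0$ in the second.
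\end{corollary}

Taking $\sigma_0^2=2\sigma_1^2$ shows that $P_1>0$ for $\sigma_2\ge3\sigma_1$. Taking $\sigma_0^2=\sigma_1\sigma_2$ shows that $P_1\sim\sigma_2^4/4\sigma_1^2$ as $\sigma_2/\sigma_1\to\infty$. For example, if $\sigma_1^2=1$ and $\sigma_2^2=100$, uniform noise has a threshold for $P\le2000$ (take $\sigma_0=2$) and has none for $P>9900$.

The proof deforms receiver~1 continuously into receiver~2. We rotate its noise away from $Z_1$, as in the usual Gaussian interpolation, while adding fresh noise. The rotation can gain only to the extent that the output reveals the noise. Two lemmas put a price on this. Write
\[
\Hel(A;B)=\int\Big(\sqrt{dP_{AB}}-\sqrt{d(P_A\times P_B)}\Big)^2 ,
\]
an $f$-information, which obeys data processing. The first lemma says that a weak link cannot reveal $Z_1$ \emph{often} without revealing much of its own noise.

\begin{lemma}\label{lem:hel}
For every $\epsilon>0$ there is a $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$ and $\Omega-S-Z_1$ is a Markov chain, then $\Hel(Z_1;\Omega)\le\epsilon\,I(S;\Omega|Z_1)$.
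\end{lemma}

The second lemma deals with rare but large noise samples, which $\Hel$ undercounts. For a random vector $Y\in\mathbb R^n$ with Fisher information $J(Y)$, let
\[
\delta_\mu(Y)=h(Y)-\tfrac n2\log(2\pi e\mu)+\tfrac12\big(\mu J(Y)-n\big).
\]
The logarithmic Sobolev inequality~\cite{Stam59,Gross75} states that $\delta_\mu(Y)\ge0$ for all $\mu>0$. That this deficit is related to the entropy of a mixture representation of $Y$ is a theme of~\cite{ELS19}. We need a lower bound of that kind.

\begin{lemma}\label{lem:def}
Let $A,B,G$ be random vectors in $\mathbb R^n$ with $\E|A|^2<\infty$, where $B$ and $G$ are standard Gaussian and $G$ is independent of $(A,B)$. Let $Y_t=A+\sqrt t\,G$, and let $\mu_t\in(0,\bar\mu]$ be continuous in $t$. For $t_0\ge0$, let $\avg\cdot$ denote the average over $t\in[t_0,t_0+\ell]$ with density $w(t)=\frac2\ell\sin^2\frac{\pi(t-t_0)}\ell$. Then for every $\epsilon>0$,
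\[
\big\langle\E\big|\E[B|Y_t]\big|^2\big\rangle\le(2+\epsilon)\avg{\delta_{\mu_t}(Y_t)}+C\sum_{i=1}^n\Hel(B_i;A),
\]
where $C$ depends only on $\epsilon$, $\ell$ and $\bar\mu$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Fix a code and $p\in[0,P]$. Define
\begin{align*}
\Phi_k&=\mu_k\big[h(Y_k^n|W_2)-\tfrac n2\log(2\pi e\mu_k)\big],\\
\Lambda&=h(Y_1^n|W)-h(Z_1^n)=\textstyle\sum_jI(X_j;Y_{1j}|W,Y_1^{j-1}).
\end{align*}
By Fano's inequality and the power constraint, up to $o(n)$ terms,
\begin{align*}
nR_1&\le h(Y_1^n|W_2)-h(Z_1^n)-\Lambda,\\
nR_2&\le\tfrac n2\log2\pi e(P+\sigma_2^2)-h(Y_2^n|W_2).
\end{align*}
So \eqref{eq:tangent} will follow once we prove
\begin{equation}\label{eq:goal}
\Phi_1-\Phi_2\le\sigma_1^2\Lambda .
\end{equation}

\emph{The interpolation.} Let $\bar\mu=P+\sigma_2^2$. As $P<P_1$, we can fix $\sigma_0\in(\sigma_1,\sigma_2)$ and $c>2\sigma_0\sqrt{\bar\mu}$ such that
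\[
\ell:=\sigma_2^2-\sigma_0^2-c\Theta>0,\qquad\Theta:=\arcsin(\sigma_1/\sigma_0).
\]
Let $\theta_1=\frac\pi2-\Theta$. Let $G,G'$ be standard Gaussian $n$-vectors, independent of each other and of everything else. For $\theta\in[\theta_1,\frac\pi2]$ and $0<t\le\sigma_2^2-\sigma_0^2$, put
\begin{align*}
N&=\sigma_0\big(\cos\theta\,Z_1^n/\sigma_1+\sin\theta\,G'\big),&A&=X^n+N,\\
B&=-\sin\theta\,Z_1^n/\sigma_1+\cos\theta\,G',&Y&=A+\sqrt t\,G.
\end{align*}
Then $B$ is standard Gaussian, independent of $N$, and $\partial_\theta N=\sigma_0B$. With $\mu=p+\sigma_0^2+t\le\bar\mu$, let
\[
\Phi(\theta,t)=\mu\big[h(Y|W_2)-\tfrac n2\log(2\pi e\mu)\big].
\]
At $\theta=\theta_1$, the vector $Y$ is $Y_1^n$ plus independent Gaussian noise. At $\theta=\frac\pi2$, adding independent Gaussian noise to $Y$ yields the joint law of $(W_2,Y_2^n)$. The entropy power inequality, applied for each value of $W_2$, and the concavity of the logarithm therefore give
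\begin{equation}\label{eq:ends}
\Phi_1\le\Phi(\theta_1,t),\qquad\Phi(\tfrac\pi2,t)\le\Phi_2 .
\end{equation}

Let $\zeta=\nabla\log f(Y|W_2)$, where $f$ is the conditional density, and let $\delta(\theta,t)$ be the deficit $\delta_\mu(Y)$ given $W_2$, averaged over $W_2$. Along a straight path in $(\theta,t)$, the derivative of $h(Y|W_2)$ is $-\E[\zeta\cdot\dot Y]$.\footnote{The derivative of $\log f(Y|W_2)$ along the path is $\zeta\cdot\dot Y+\dot f/f$. Both terms are locally bounded in $L^1$ for $t>0$, since $\E|\zeta|^2\le n/t$ and $f$ is a Gaussian convolution. The second has mean zero, so Fubini's theorem applies.} Since $\E[G|W_2,Y]=-\sqrt t\,\zeta$, we get
\[
\partial_t\Phi=\delta,\qquad\partial_\theta\Phi=-\mu\sigma_0\E[\zeta\cdot B].
\]

We next use causality. The variable $\bar\zeta_i=\E[\zeta_i|W_2,Y^i]$ is the score of $Y_i$ given $(W_2,Y^{i-1})$, and $\E|\zeta|^2=\E|\bar\zeta|^2+\E|\zeta-\bar\zeta|^2$. As in the tensorization argument of~\cite{Carlen91}, applying the scalar logarithmic Sobolev inequality to each of these conditional laws gives
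\[
\delta\ge\tfrac\mu2\E|\zeta-\bar\zeta|^2 .
\]
Moreover $B_i$ is independent of $(W_2,Y^i)$, so $\E[\bar\zeta\cdot B]=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
|\partial_\theta\Phi|\le\sigma_0\sqrt{2\bar\mu\,\delta\;\E\big|\E[B|W_2,Y]\big|^2}.
\end{equation}

For $r\in(0,\ell)$, follow the path $t=r+c(\theta-\theta_1)$ from $\theta_1$ to $\frac\pi2$. Use \eqref{eq:ends} at its ends, and average over $r$ with density $\frac2\ell\sin^2\frac{\pi r}\ell$. This gives
\[
\Phi_1-\Phi_2\le\int_{\theta_1}^{\pi/2}\big(\avg{|\partial_\theta\Phi|}-c\avg\delta\big)\,d\theta .
\]
Choose $\epsilon$ with $\sigma_0\sqrt{2(2+\epsilon)\bar\mu}\le c$. For fixed $\theta$, apply Lemma~\ref{lem:def} for each value of $W_2$, with $t_0=c(\theta-\theta_1)$. With \eqref{eq:cross} and the Cauchy--Schwarz inequality, this yields
\[
\avg{|\partial_\theta\Phi|}\le c\big(\avg\delta+C\,\mathsf H_\theta\big),\qquad\mathsf H_\theta:=\sum_i\Hel(B_i;W_2,A).
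\]
Hence
\begin{equation}\label{eq:almost}
\Phi_1-\Phi_2\le c\,C\,\Theta\,\sup_\theta\mathsf H_\theta .
\end{equation}

\emph{Bounding $\mathsf H_\theta$.} Let $\bar Y_j=(Y_{1j},A_j)$ and
\[
\Omega_i=(W,S^{i-1},\bar Y^{i-1},\bar Y_{i+1}^n).
\]
Then $\Omega_i-S_i-Z_{1i}$ is a Markov chain, and $G'_i$ is independent of these three variables. So $\Hel(N_i,B_i;\Omega_i)=\Hel(Z_{1i};\Omega_i)$. Since $N_i$ and $B_i$ are independent, the triangle inequality for the Hellinger distance gives $\Hel(B_i;N_i,\Omega_i)\le4\Hel(Z_{1i};\Omega_i)$. Furthermore, $(W_2,A)$ is a function of $(N_i,\Omega_i)$. By Lemma~\ref{lem:hel}, for any $\epsilon'>0$ and small enough $\kappa$,
\begin{align*}
\frac{\mathsf H_\theta}{4\epsilon'}&\le\sum_iI(S_i;\Omega_i|Z_{1i})\\
&\stackrel{\text{(a)}}=\sum_i\sum_{j>i}I(S_i;\bar Y_j|W,S^{i-1},\bar Y^{j-1})\\
&\stackrel{\text{(b)}}=\sum_jI(X_j;\bar Y_j|W,\bar Y^{j-1})\\
&\stackrel{\text{(c)}}\le\sum_jI(X_j;\bar Y_j|W,Y_1^{j-1})\stackrel{\text{(d)}}\le k\Lambda ,
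\end{align*}
where $k=\lceil\sigma_0^2/(\sigma_0^2-\sigma_1^2)\rceil$. In (a), the past $(W,S^{i-1},\bar Y^{i-1})$ is independent of $(S_i,Z_{1i})$ and determines $X_i$. Given the past, $\bar Y_i$ is thus equivalent to $(Z_{1i},G_i')$. In (b), we sum over $i<j$ and use that $X_j$ is a function of $(W,S^{j-1})$. Step (c) holds because the noise in $\bar Y_j$ is independent of $X_j$ and the past.

For (d), let $b=\sigma_0\cos\theta/\sigma_1\in[0,1]$. Then $A_j-bY_{1j}$ is $(1-b)X_j$ plus Gaussian noise that is independent of $Z_{1j}$ and has variance at least $\sigma_0^2-\sigma_1^2$. So $\bar Y_j$ is no more informative than $k$ conditionally independent copies of $Y_{1j}$.

Choosing $\epsilon'=\sigma_1^2/(4kcC\Theta)$ turns \eqref{eq:almost} into \eqref{eq:goal}. None of the constants depends on $n$, $p$ or the code, and the theorem follows.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

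The threshold of~\cite{PP15} cannot be extended to general feedback noise by any condition on the variance alone, unless the channel is physically degraded. At high power, a light tail is enough for feedback to help. For independent forward noises and well separated receivers, a threshold does exist at moderate power for every noise with a density.

These results decide whether the region is enlarged and say little about the amount. Our scheme relies on rare events, and its gain is very small when the feedback noise is large. For bounded noise with a density, we have not settled the powers between the two bounds of Corollary~\ref{cor:both}, outside the case covered by Theorem~\ref{thm:all}. In the converse, the same deficit is used once in \eqref{eq:cross} and once in Lemma~\ref{lem:def}. A bound on the sum of the two contributions would remove the asymptotic factor of $4$.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rates}]
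Take rates slightly below those stated. Let $\mathcal T$ be the set of typical $T$-sequences, so that $|\mathcal T|\le e^{n(H(T)+\epsilon)}$. For each block, draw fresh i.i.d.\ codewords $v(w_1)$, and $u(w_2,\mathbf t)$ for $\mathbf t\in\mathcal T$. In block $b$ the sender transmits $u(w_{2,b},\mathbf t_{b-1})+v(w_{1,b})$. Here $\mathbf t_{b-1}$ is the sequence of marks of block $b-1$, replaced by a fixed known element of $\mathcal T$ if $b=1$ or if it is atypical.

Receiver~1 decodes $(w_{2,b},\mathbf t_{b-1})$, treating $v$ as noise. This succeeds because $R_2+H(T)<I(U;Y_1)$. It subtracts $u$, and one block later it holds $(\tilde Y_1^n,T^n)$. This is the output of a memoryless channel with input $v(w_{1,b})$, so it can decode $w_{1,b}$.

Receiver~2 has already subtracted $u$ from block $b-1$. It lists the sequences whose conditional probability given $\tilde Y_2^n$ is at least $e^{-n(H(T|\tilde Y_2)+\epsilon)}$. The list has at most $e^{n(H(T|\tilde Y_2)+\epsilon)}$ members, contains $\mathbf t_{b-1}$ with high probability, and is independent of the codebook of block $b$. Searching only over this list, it decodes $(w_{2,b},\mathbf t_{b-1})$, because $R_2+H(T|\tilde Y_2)<I(U;Y_2)$.

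To meet the power constraint, reduce the variance of $U$ slightly and replace by zero any block whose energy exceeds $nP$. The final block carries no new message, and its cost vanishes as the number of blocks grows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hel}]
By scaling, take $\sigma_1=1$. By quantization, we may assume that $\Omega$ takes finitely many values, and we fix one of them. Let $f$ be the bounded density of the conditional law of $S$ with respect to $P_S$. Let $P_z$ be the law of $S$ given $Z_1=z$, and put
\[
g(z)=\int f\,dP_z,\qquad d(z)=\int f\log\frac f{g(z)}\,dP_z .
\]
The two sides of the lemma are the averages over $\Omega$ of $\E(\sqrt{g(Z_1)}-1)^2$ and $\epsilon\,\E d(Z_1)$. Since $\E g(Z_1)=1$, the former is at most $2\Var\sqrt{g(Z_1)}$.

Let $K\ge1$. For small $\kappa_0\le\frac1{2K}$, the binary divergence satisfies $D(r\|\kappa_0)\ge K(r-\kappa_0)^2$ for all $r$. For $r\le\frac1{2K}$ this follows from the second derivative, and otherwise from $D(r\|\kappa_0)\ge r\log\frac1{\kappa_0}-\log2$.

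If $|z-z'|\le4$, then $P_z$ and $P_{z'}$ have a common component $(1-\kappa_0)Q$, where $Q$ is a probability measure. Put $g_0=\int f\,dQ$. The log-sum inequality gives $d(z)\ge g(z)D(r\|\kappa_0)$ with $r=1-(1-\kappa_0)g_0/g(z)$. Hence
\[
d(z)\ge\frac K4\,\frac{(g(z)-g_0)^2}{g(z)}\ge\frac K4\big(\sqrt{g(z)}-\sqrt{g_0}\big)^2 .
\]
If $g(z)=0$, then $g_0=0$ and the final bound is trivial. The same holds at $z'$. With $u=2\sqrt{d/K}$, we have shown
\[
\big|\sqrt{g(z)}-\sqrt{g(z')}\big|\le u(z)+u(z')\quad\text{for }|z-z'|\le4 .
\]

Let $\gamma$ be the standard Gaussian density and $\|\cdot\|$ the norm of $L^2(\gamma)$. Choose $z_0\in[-1,1]$, and $z_{\pm j}\in\pm[j,j+1]$ for $j\ge1$, so that $u(z_j)^2\gamma(|j|+1)\le\|u\|^2$ for all $j$. Join a point with $|z|<3$ directly to $z_0$. Join $z\in[k,k+1)$, $k\ge3$, to $z_0$ through $z_{k-2},\dots,z_1$, and treat negative $z$ symmetrically. Then
\begin{multline*}
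\big|\sqrt{g(z)}-\sqrt{g(z_0)}\big|\le u(z)+2u(z_0)\\
+2\sum_{j\ne0}u(z_j)\mathbf 1\{|z|\ge|j|+2\}.
\end{multline*}
The series $\sum_{j\ge1}\sqrt{\Prob(|Z_1|\ge j+2)/\gamma(j+1)}$ converges. So the right side has norm at most $C\|u\|$, with $C$ an absolute constant. Thus $\Var\sqrt{g(Z_1)}\le4C^2\,\E d(Z_1)/K$, and it suffices to take $K$ large.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:def}]
Constants $C$ may change from line to line and depend only on $\epsilon,\ell,\bar\mu$. Fix $a>1$ close to $1$. Enumerate the intervals $\pm[a^k,a^{k+1})$, $k\ge0$, as $I_j$, and let $b_j$ be the corresponding $a^k$. Their standard Gaussian probabilities satisfy $q_j\le e^{-b_j^2/2}/b_j$. Define the following functions of $Y_t$:
\begin{align*}
r_{ij}&=\Prob(B_i\in I_j|Y_t),&x_{ij}&=b_j(r_{ij}-2q_j)_+,\\
\phi_{ij}&=\frac{x_{ij}^2}{1+x_{ij}^2},&\mathcal E_i&=\sum_jb_jx_{ij}\phi_{ij},
\end{align*}
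and $g_i=\sum_jx_{ij}/b_j\le1$. Let $u_i$ be the density of $B_i$ given $Y_t$ with respect to the Gaussian measure $\gamma$, and let $H_i^2=\int(\sqrt{u_i}-1)^2d\gamma$. Since $(u-2)_+\le2(\sqrt u-1)^2$, we have $g_i\le2H_i^2$. By data processing,
\[
\sum_i\E H_i^2\le\mathsf H:=\sum_i\Hel(B_i;A).
\]
Put $\mathcal E(t)=\sum_i\E\,\mathcal E_i$. This is at most $\E|B|^2=n$.

\emph{Step 1: the conditional mean.} We drop the index $i$ from all variables except $\mathcal E_i$. Let $K=(2a+1)/(a-1)$. Let $\mathcal O$ be the union of $(-1,1)$ and the intervals with $r_j\le Kq_j$. Then $\int_{\mathcal O}b^2u\,d\gamma\le1+a^2K$. Writing $u-1=(\sqrt u-1)(\sqrt u+1)$, we get $|\int_{\mathcal O}b(u-1)d\gamma|\le CH$. Each remaining interval contributes at most $ab_j(r_j+q_j)\le a^2x_j$ to $|\int b(u-1)d\gamma|$. Therefore
\[
\big|\E[B_i|Y_t]\big|\le CH+a^2\sum_jx_j .
\]
By the Cauchy--Schwarz inequality, $\sum_jx_j\phi_j\le\sqrt{g\mathcal E_i}\le\sqrt{\mathcal E_i}$. The remainder $y_j=x_j/(1+x_j^2)$ satisfies both $y_j\le gb_j$ and $y_j^3\le x_j\phi_j\le\mathcal E_i/b_j$. Splitting at $b_j=(\mathcal E_i/g^3)^{1/4}$ and summing the geometric series,
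\[
\sum_jy_j\le C(g\mathcal E_i)^{1/4}\le(a-1)\sqrt{\mathcal E_i}+CH .
\]
Hence $|\E[B_i|Y_t]|\le a^3\sqrt{\mathcal E_i}+CH$, and so
\begin{equation}\label{eq:step1}
\E\big|\E[B|Y_t]\big|^2\le a^7\mathcal E(t)+C\mathsf H .
\end{equation}

\emph{Step 2: a mixture representation.} In Steps 2 and 3 we restrict all sums to finitely many $j$. The restriction is removed from \eqref{eq:step3} by monotone convergence.

Given $Y_t$, draw independent bits $M_{ij}$ with means $\phi_{ij}$. Apply the Donsker--Varadhan inequality to the pair $(M_i,B_i)$, where $M_i=(M_{ij})_j$, with the test function $\frac12\sum_jb_j^2M_{ij}\mathbf 1\{B_i\in I_j\}$. Using $\log x\le x-1$,
\begin{align*}
I(M_i;B_i)&\ge\tfrac12\sum_jb_j^2\,\E[r_{ij}\phi_{ij}]-\sum_jq_je^{b_j^2/2}\,\E\phi_{ij}\\
&\ge\tfrac12\E\,\mathcal E_i-\E H_i^2 ,
\end{align*}
because $\phi_{ij}\le x_{ij}/2$ and $g_i\le2H_i^2$. The $B_i$ are independent, so
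\[
I(M;Y_t)\ge I(M;B)\ge\sum_iI(M_i;B_i)\ge\tfrac12\mathcal E(t)-\mathsf H .
\]

Next, $J(Y)=4\int|\nabla\sqrt f|^2$ for a density $f$. Also $\sqrt{\phi_{ij}}$ and $\sqrt{1-\phi_{ij}}$ are the sine and cosine of $\arctan x_{ij}$, which is locally Lipschitz in $y$. It follows that $J(Y_t|M)=J(Y_t)+4\mathcal F(t)$, where
\[
\mathcal F(t)=\sum_{i,j}\E\frac{|\nabla x_{ij}|^2}{(1+x_{ij}^2)^2}.
\]
The logarithmic Sobolev inequality for the laws of $Y_t$ given $M$ now reads $\delta_{\mu_t}(Y_t)-I(M;Y_t)+2\mu_t\mathcal F(t)\ge0$. Hence
\begin{equation}\label{eq:step2}
\mathcal E(t)\le2\delta_{\mu_t}(Y_t)+4\bar\mu\,\mathcal F(t)+2\mathsf H .
\end{equation}

\emph{Step 3: averaging over $t$.} If $f_t$ is the density of $Y_t$, then both $f_t$ and $f_tr_{ij}$ solve the heat equation. This gives the de~Bruijn identity
\[
\tfrac d{dt}\E\chi(r_{ij})=-\tfrac12\E\big[\chi''(r_{ij})|\nabla r_{ij}|^2\big].
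\]
It holds for smooth $\chi$, and by approximation for $\chi$ with a Lipschitz, piecewise smooth derivative. The function $x\arctan x$ vanishes at $0$ together with its derivative, and its second derivative is $2/(1+x^2)^2$. Thus
\[
\Psi(t):=\sum_{i,j}\E[x_{ij}\arctan x_{ij}]\quad\text{satisfies}\quad\Psi'=-\mathcal F .
\]
For $x\ge0$ we have $x\arctan x\le\frac\pi2x^2/\sqrt{1+x^2}$. At $x=x_{ij}$ the right side equals $\frac\pi2\sqrt{(x_{ij}/b_j)(b_jx_{ij}\phi_{ij})}$. So $\Psi\le3\sqrt{\mathsf H\,\mathcal E}$ by the Cauchy--Schwarz inequality.

The weight $w$ vanishes at both ends of its interval, and $|w'|\le C\sqrt w$. Integrating by parts,
\[
\avg{\mathcal F}=\int w'\Psi\,dt\le C\sqrt{\mathsf H\avg{\mathcal E}} .
\]
Substitute this in the average of \eqref{eq:step2}, and use $C\sqrt{\mathsf H\avg{\mathcal E}}\le(1-\frac1a)\avg{\mathcal E}+C'\mathsf H$. We obtain
\begin{equation}\label{eq:step3}
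\avg{\mathcal E}\le2a\avg{\delta_{\mu_t}(Y_t)}+C\mathsf H .
\end{equation}
Together with \eqref{eq:step1}, this proves the lemma once $2a^8\le2+\epsilon$.
\end{IEEEproof}

\end{document}
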